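# Globally Optimal Structured Output Feedback for the Linear Quadratic Regulator from Local Rollouts at the Optimal Sample Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Linear Quadratic Regulator problem for an unknown continuous-time system, with static output feedback gains restricted to a convex set. Takakura and Sato showed that a projected policy gradient method reaches an $\varepsilon$-stationary point with $\tilde O(\varepsilon^{-6})$ rollouts. We show that the output signals of $O(\varepsilon^{-2}\log(1/\delta))$ rollouts yield, with probability $1-\delta$, a stabilizing gain that is both $\varepsilon$-stationary and within $\varepsilon$ of the global minimum. This holds even when the minimum lies in another connected component of the stabilizing set. All rollouts use feasible static gains near the initial gain, without external excitation or knowledge of the system order. We also prove that the dependence on $\varepsilon$ and $\delta$ is optimal for each of the two guarantees.

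## I. Introduction

Policy gradient methods for the Linear Quadratic Regulator (LQR) are well understood for unconstrained state feedback. There, gradient dominance gives convergence to the global optimum [2], [3], and a cost gap $\varepsilon$ can be reached in discrete time with $\tilde O(1/\varepsilon)$ function evaluations [4]. For structured or output feedback gains, the stabilizing set can have many components [5], and the model based analyses of gradient methods give stationarity or local convergence [6], [7].

In the model free setting, Takakura and Sato [1, Theorem 3] treated output feedback with convex constraints. Their method finds an $\varepsilon$-stationary point with $\tilde O(\varepsilon^{-6})$ rollouts of length $O(\log(1/\varepsilon))$, and its perturbed gains generally violate the constraint. For unconstrained discrete-time output feedback, Zhang, Chi, Wang, and Ye [8, Theorem 1] obtained stationarity with $\tilde O(\varepsilon^{-4})$ rollouts, provided that two gains can be run from the same initial state. Neither result bounds the gap to the optimal cost. Finite-sample identification results such as [9] offer another route, but they inject exciting inputs.

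Our approach is related to older work on closed-loop data. Söderström, Ljung, and Gustavsson [10] showed that using several regulators can make a plant identifiable without excitation; see also [11]. Kammer, Bitmead, and Bartlett [12] computed tuning directions for a quadratic criterion from closed-loop spectra. We use the fact that the *inverse* of the output spectrum is a quadratic polynomial in the gain. Finitely many spectra measured near the initial gain therefore determine the cost of every stabilizing feasible gain. Through Bode's sensitivity integral [13], they also determine which gains are stabilizing.

*Our contribution:* We strengthen the main theorem of [1] as follows.

- The number of rollouts for an $\varepsilon$-stationary point falls to $O(\varepsilon^{-2}\log(1/\delta))$, and their mean length does not depend on $\varepsilon$. The constant is polynomial in input-output quantities and does not otherwise involve the system order.
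- The same data give a globally $\varepsilon$-optimal gain. This part uses an offline search whose size is exponential in the number of free gain parameters.
- Every gain applied to the system is chosen in advance, satisfies the constraint, and is stabilizing with certainty. The initial state needs only a finite fourth moment.
- Both guarantees require $\Omega(\varepsilon^{-2}\log(1/\delta))$ rollouts, even if the system matrices are known.

*Paper organization:* Section II states the problem. Section III establishes the spectral properties of the cost, and Section IV contains the algorithm, the main theorem, and the lower bound. Section V gives two examples, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $X^*$ for the conjugate transpose. Eigenvalues are $\lambda_k(X)$, and $\sigma_{\min}(X)$ is the smallest singular value. For a function of frequency, $\|\Phi\|_\infty=\sup_{\omega\in\mathbb R}\|\Phi(\omega)\|$, and matrix inequalities are meant for all $\omega$. For a random vector, $\|v\|_{L^4}=(E\|v\|^4)^{1/4}$. The measure $d\nu=d\omega/(2\pi(1+\omega^2))$ on $\mathbb R$ has mass $1/2$.

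## II. Problem Formulation

The system is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)\sim\mathcal D,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$. The data $(A,B,C,\mathcal D)$ and the order $n$ are unknown. Let $Q,R\succ0$ be given. For $u=-Ky$, put
$$A_K=A-BKC,\qquad Q_K=Q+K^\top RK,\qquad \Sigma=E[x(0)x(0)^\top].$$
On $S=\{K\mid A_K\text{ is Hurwitz}\}$, the cost is
$$f(K)=E\int_0^\infty y(t)^\top Q_K\,y(t)\,dt .$$
Given a closed convex set $\Omega\subset\mathbb R^{m\times p}$, the problem is to attain $f^\star=\inf_{K\in\Omega\cap S}f(K)$.

Let $\mathcal A$ be the affine hull of $\Omega$, let $\mathcal T$ be its direction space, and let $d=\dim\mathcal T\ge1$. Gradients and Hessians are taken along $\mathcal T$. This does not change the gradient mapping
$$G_\alpha(K)=\alpha^{-1}\big(\operatorname{proj}(K-\alpha\nabla f(K))-K\big),$$
where $\operatorname{proj}$ is the projection onto $\Omega$. As in [1], a gain $K\in\Omega\cap S$ is *$\varepsilon$-stationary* if $\|G_\alpha(K)\|_F\le\varepsilon$. We call it *$\varepsilon$-optimal* if $f(K)\le f^\star+\varepsilon$.

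In a *rollout*, the learner chooses a static gain and a horizon $\tau$. A fresh independent $x(0)\sim\mathcal D$ is drawn, and the learner observes $y$ on $[0,\tau]$.

For $K\in S$, define the normalized output spectrum
$$\Psi_K(\omega)=(1+\omega^2)\,C(i\omega I-A_K)^{-1}\Sigma\,\big(C(i\omega I-A_K)^{-1}\big)^* .$$

**Assumption 1.**

1. A gain $K_0\in\Omega\cap S$ is known.
2. $E\|x(0)\|^4<\infty$.
3. $\inf_\omega\lambda_{\min}(\Psi_{K_0}(\omega))>0$.

Write $A_0=A_{K_0}$, $g(t)=Ce^{A_0t}B$, and $y_0(t)=Ce^{A_0t}x(0)$. By Assumption 1, every sufficiently large $M\ge2$ satisfies
$$\max\{\|g(t)\|,\|\dot g(t)\|,\|y_0(t)\|_{L^4},\|\dot y_0(t)\|_{L^4}\}\le Me^{-t/M}\quad(t\ge0),\tag{1}$$
$$\Psi_{K_0}\succeq I/M,\qquad I/M\preceq Q,R\preceq MI,\qquad\|K_0\|_F\le M.\tag{2}$$
We fix one such $M$ and use it to set the algorithm parameters. The parameters in [1] likewise depend on bounds for the system.

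**Remark 1.** Assumption 1 is weaker than the hypotheses of [1]. That paper takes $x(0)$ bounded, $(A,C)$ observable, and $\Sigma\succ0$. It also needs $CC^\top\succ0$, since its gain bound divides by $\lambda_{\min}(CC^\top)$. The last two conditions imply item 3, because
$$\Psi_{K_0}\succeq\frac{\lambda_{\min}(\Sigma)\lambda_{\min}(CC^\top)}{1+\|A_0\|^2}\,I.\tag{3}$$

**Remark 2.** The output signal is also observed in [1], where Algorithm 1 integrates it and Algorithm 3 uses its samples. The convergence theorem there needs only the resulting scalar costs. Our method needs the signal itself, and we make no claim for a learner who sees only costs.

## III. Properties of the Objective Function

### A. Dependence of the spectrum on the gain

Let $P(s)=C(sI-A_0)^{-1}B$. Integration by parts gives
$$(1+s)P(s)=g(0)+\int_0^\infty e^{-st}(g+\dot g)\,dt,$$
and the same identity holds for the Laplace transform of $y_0$. Hence (1) implies, for $\operatorname{Re}s\ge0$,
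$$\|P(s)\|\le\min\Big\{M^2,\frac{3M^2}{|1+s|}\Big\},\qquad\|P'(s)\|\le M^3,\qquad\operatorname{tr}\Psi_{K_0}\le9M^4.\tag{4}$$
For any gain $K$, write $\Delta=K-K_0$ and define
$$D_K(s)=I+P(s)\Delta,\qquad H_K(\omega)=\big(I+\Delta^\top P(i\omega)^*\big)\Psi_{K_0}(\omega)^{-1}\big(I+P(i\omega)\Delta\big).$$
Both $H_K$ and $Q_K$ are polynomials of degree at most two in $K$, and we also evaluate them at complex $K$. Whenever $\|H_K^{-1}\|_\infty<\infty$, set
$$F(K)=\int\operatorname{tr}(Q_KH_K^{-1})\,d\nu .$$

**Lemma 1.** For every $K$,
$$\det D_K(s)=\frac{\det(sI-A_K)}{\det(sI-A_0)}.\tag{5}$$
If $K\in S$, then $\Psi_K^{-1}=H_K$ and $f(K)=F(K)$.

*Proof.* We have $sI-A_K=sI-A_0+B\Delta C$. Together with $\det(I+XY)=\det(I+YX)$, this gives (5). It also gives
$$D_K(s)\,C(sI-A_K)^{-1}=C(sI-A_0)^{-1}.$$
Thus $\Psi_{K_0}=D_K\Psi_KD_K^*$ on the imaginary axis, which proves $\Psi_K^{-1}=H_K$. Parseval's identity gives $f(K)=\int\operatorname{tr}(Q_K\Psi_K)\,d\nu$. $\square$

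We now choose the gains to be applied. Put $r_0=1/(2M^2)$ and $U_0=K_0$. By convexity, there are $U_1,\dots,U_d\in\Omega$ with $\|U_k-K_0\|_F\le r_0$ such that $U_0,\dots,U_d$ are affinely independent. Let $r>0$ be the smallest singular value of the matrix with columns $\operatorname{vec}(U_k-K_0)$, $1\le k\le d$.

The *probes* $V_1,\dots,V_J\in\Omega$ are the $J=(d+1)(d+2)/2$ points $(U_k+U_l)/2$ with $0\le k\le l\le d$. Let $b_0(K),\dots,b_d(K)$ be the barycentric coordinates of $K\in\mathcal A$. The standard quadratic Lagrange polynomials are
$$\ell_j=\begin{cases}b_k(2b_k-1),&V_j=U_k,\\ 4b_kb_l,&V_j=(U_k+U_l)/2,\ k<l.\end{cases}$$
They satisfy $\ell_j(V_{j'})=\delta_{jj'}$, so interpolation at the probes reproduces every polynomial of degree at most two on $\mathcal A$.

If $\Omega$ is a subspace, as in decentralized control, an orthonormal basis gives $r=r_0$. If probes may leave $\Omega$, as in [1], then $r=r_0$ is available for every $\Omega$, since the estimates below use only $U_k\in\mathcal A$.

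**Lemma 2.** Every probe is stabilizing, and $I/(36M^4)\preceq H_{V_j}\preceq3MI$. On $\mathcal A$ and its complexification,
$$H_K=\sum_{j=1}^J\ell_j(K)\,\Psi_{V_j}^{-1}.\tag{6}$$

*Proof.* By (4), $\|P(s)(V_j-K_0)\|\le1/2$ for $\operatorname{Re}s\ge0$. The singular values of $D_{V_j}(s)$ therefore lie in $[1/2,3/2]$. Stability follows from (5), and the bounds follow from (2) and (4). Identity (6) follows from Lemma 1 by interpolation. $\square$

### B. Norm bounds

Let $S(c)=\{K\in\mathcal A\cap S\mid f(K)\le c\}$, and define
$$a=10M^7,\qquad\kappa=16\pi M^4a,\qquad\psi=(39M^7\kappa^4)^2,\qquad\Lambda=75d\kappa^2/r^2 .$$
By (2) and (4), $f(K_0)\le\frac92M^4(M+M^3)\le a-1$. The next bounds hold on every component of $S(a)$.

**Lemma 3.** If $K\in S(a)$, then $\|K-K_0\|_F\le\kappa$ and $H_K\succeq I/\psi$. Moreover, $\sum_j|\ell_j(K)|\le\Lambda$ for every $K$ in the complexification of $\mathcal A$ with $\|K-K_0\|_F\le2\kappa$.

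*Proof.* See Appendix A. $\square$

We will work on the larger set
$$\mathcal R=\{K\in\mathcal A\mid\|K-K_0\|_F\le\kappa,\ H_K\succeq I/(4\psi)\}.$$
It contains $S(a)$ and the probes. It may also contain gains that are not stabilizing.

### C. Smoothness of $f(K)$

Define
$$\rho=\frac1{48M^5\kappa\psi},\qquad q=M(p+4\kappa^2),\qquad L_0=\frac{8q\psi}{\rho}.$$

**Theorem 1.** Let $K\in S(a)$ and $K'\in\mathcal A$ with $\|K'-K\|_F<\rho$. Then $K'\in S$, and
$$|f(K')-f(K)|\le L_0\|K'-K\|_F,\qquad\|\nabla^2f(K)\|\le L_0/\rho.$$
The sets $S(c)$ with $c\le a$ are compact, and $f^\star$ is attained.

*Proof.* First let $K$ be any point of $\mathcal R$. Take $Z\in\mathcal T$ with $\|Z\|_F=1$ and $z\in\mathbb C$ with $|z|\le\rho$. By (2) and (4),
$$\|H_{K+zZ}-H_K\|_\infty\le M\big(2(1+M^2\kappa)M^2+M^4\big)|z|\le3M^5\kappa\rho=\frac1{16\psi}.$$
Also $\|K+zZ\|_F\le2\kappa$. Writing $\|\cdot\|_*$ for the nuclear norm, we obtain
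$$\sigma_{\min}(H_{K+zZ}(\omega))\ge\frac3{16\psi},\qquad\|Q_{K+zZ}\|_*\le q.\tag{7}$$
Thus $z\mapsto F(K+zZ)$ is holomorphic on $|z|<\rho$ and bounded by $4q\psi$. Schwarz's lemma and Cauchy's estimate give the two stated inequalities for $F$.

Now let $K\in S(a)$. By (5) and (7), no closed-loop matrix along the segment from $K$ to $K'$ has an eigenvalue on the imaginary axis. Hence $K'\in S$ and $F(K')=f(K')$. In particular, every limit point of $S(c)$ lies in $S$, where $f$ is continuous. So $S(c)$ is closed, and it is bounded by Lemma 3. $\square$

### D. A stability test

The value $F(K)$ does not reveal whether $K$ is stabilizing. To decide this, we use
$$\beta(K)=\sum_k\max\{\operatorname{Re}\lambda_k(A_K),0\}.$$
Put $\gamma=1/(2M^3\kappa\sqrt{M\psi})$ and $W=36\Lambda M^4\kappa^2/\gamma$. For $K\in\mathcal R$ and $w>0$, define
$$\beta_w(K)=\frac1{4\pi}\int_{-w}^w\Big[\log\det H_K-\sum_j\ell_j(K)\log\det H_{V_j}\Big]d\omega.\tag{8}$$
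The following lemma is a quantitative form of Bode's integral. The sum over the probes removes the term of that integral that depends on the unknown matrix $CB$.

**Lemma 4.** Let $K\in\mathcal R$. Then $\beta(K)=0$ if $K\in S$, and $\beta(K)\ge\gamma$ otherwise. In both cases, $|\beta_W(K)-\beta(K)|\le\gamma/6$.

*Proof.* Since $I/(4\psi)\preceq H_K\preceq MD_K^*D_K$, we have $\sigma_{\min}(D_K(i\omega))\ge1/(2\sqrt{M\psi})$. Suppose that $\mu$ is an eigenvalue of $A_K$ with $\operatorname{Re}\mu\ge0$. Then $D_K(\mu)$ is singular by (5), so (4) gives
$$\sigma_{\min}(D_K(i\operatorname{Im}\mu))\le M^3\kappa\operatorname{Re}\mu .$$
Hence $\operatorname{Re}\mu\ge\gamma$, which proves the first claim.

For every $\mu\in\mathbb C$,
$$\lim_{w\to\infty}\frac1{2\pi}\int_{-w}^w\log\frac{|i\omega-\mu|}{|\omega|}\,d\omega=\frac{|\operatorname{Re}\mu|}2 .$$
For real $\mu$, this is the formula $\int_{\mathbb R}\log(1+\mu^2/\omega^2)\,d\omega=2\pi|\mu|$. An imaginary shift of $\mu$ changes the symmetric integral by $o(1)$. With $\phi_K(\omega)=\log|\det D_K(i\omega)|$, identity (5) now gives
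$$\lim_{w\to\infty}\frac1{2\pi}\int_{-w}^w\phi_K\,d\omega
=\frac12\sum_k\big(|\operatorname{Re}\lambda_k(A_K)|-|\operatorname{Re}\lambda_k(A_0)|\big)
=\beta(K)+\frac12\operatorname{tr}(B\Delta C).$$
Since $\sum_j\ell_j=1$, the bracket in (8) equals $2(\phi_K-\sum_j\ell_j(K)\phi_{V_j})$. Interpolation reproduces the affine function $\operatorname{tr}(B\Delta C)$, and $\beta(V_j)=0$. Therefore $\beta_w(K)\to\beta(K)$ as $w\to\infty$.

It remains to bound the tail. For $|\omega|\ge W$, the matrix $X=P(i\omega)\Delta$ satisfies $\|X\|_F\le3M^2\kappa/|\omega|\le1/2$. The bound $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$ and Schur's inequality give
$$|\phi_K(\omega)-\operatorname{Re}\operatorname{tr}X|\le\sum_k|\lambda_k(X)|^2\le\|X\|_F^2\le9M^4\kappa^2/\omega^2 .$$
The same estimate holds at the probes. The trace terms are affine in the gain, so they cancel in (8). By Lemma 3,
$$|\beta_W(K)-\beta(K)|\le\frac{1+\Lambda}{2\pi}\cdot\frac{18M^4\kappa^2}{W}\le\frac\gamma6.\qquad\square$$

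## IV. Model Free Algorithm

We first estimate the spectra at the probes. All later steps are computations on these estimates. Integrals, suprema over frequency, and projections are treated as exact operations.

### A. Cost and gradient estimation

For $\varepsilon,\delta\in(0,1)$, set $\eta=1/(2M)$ and
$$\xi=\min\Big\{\frac{\varepsilon\rho}{96q\psi^2},\frac{\gamma}{18W\Lambda p\psi}\Big\},\qquad\zeta=\frac{\xi}{18M^2\Lambda},$$
$$N=\big\lceil(2028M^4/\zeta)^2\big\rceil,\qquad N_b=\lceil8\log(J/\delta)\rceil.\tag{9}$$
Algorithm 1 uses two known devices. A random horizon removes the truncation bias, as in [14]. A metric median of batch means gives high confidence under a moment condition, as in [15], [16].

---

**Algorithm 1: Spectrum Estimation**

For $j=1,\dots,J$:

1. Run $NN_b$ rollouts with gain $V_j$. Draw each horizon $\tau$ independently from the exponential distribution with rate $\eta$.
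2. For each rollout, form
$$z_t(\omega)=e^{-i\omega t}y(t)+(1+i\omega)\int_0^te^{-i\omega s}y(s)\,ds,\qquad
Y=e^{\eta\tau}z_\tau z_\tau^*-\eta\int_0^\tau e^{\eta t}z_tz_t^*\,dt.$$
3. Split the rollouts into $N_b$ batches of size $N$, and average $Y$ over each batch.
4. For each batch mean, find the smallest closed $\|\cdot\|_\infty$-ball centered at it that contains more than half of the batch means. Let $\hat\Psi_j$ be a batch mean whose ball has the smallest radius.

---

**Lemma 5.** With probability at least $1-\delta$,
$$\|\hat\Psi_j-\Psi_{V_j}\|_\infty\le\zeta\qquad(j=1,\dots,J).\tag{10}$$

*Proof.* See Appendix B. $\square$

Define
$$\hat H_K=\sum_j\ell_j(K)\hat\Psi_j^{-1},\qquad\hat f(K)=\int\operatorname{tr}(Q_K\hat H_K^{-1})\,d\nu .$$
Let $\hat\beta(K)$ be (8) with $w=W$ and with $\hat H$ in place of $H$. The set of accepted gains is
$$\hat S=\{K\in\Omega\mid\|K-K_0\|_F\le\kappa,\ \hat H_K\succeq I/(2\psi),\ \hat\beta(K)\le\gamma/2\}.$$

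**Theorem 2.** If (10) holds, then $\Omega\cap S(a)\subset\hat S\subset S$, and every $K\in\hat S$ satisfies
$$|\hat f(K)-f(K)|\le\varepsilon/3,\qquad\|\nabla\hat f(K)-\nabla f(K)\|_F\le\varepsilon/3.\tag{11}$$

*Proof.* Note that $\zeta\le1/(6M)$ and $\xi\le1/(16\psi)$. Lemma 2 gives $\Psi_{V_j}\succeq I/(3M)$. Hence $\hat\Psi_j\succeq I/(6M)$ and $\|\hat\Psi_j^{-1}-\Psi_{V_j}^{-1}\|_\infty\le18M^2\zeta$. By (6) and Lemma 3,
$$\|\hat H_K-H_K\|_\infty\le\xi\tag{12}$$
for all $K$ in the complexification of $\mathcal A$ with $\|K-K_0\|_F\le2\kappa$.

Let $K\in\mathcal R$. Both $H_K$ and $\hat H_K$ are at least $I/(8\psi)$, so Weyl's inequality gives
$$|\log\det\hat H_K-\log\det H_K|\le8p\psi\xi.$$
This applies to the probes as well. With Lemma 4, we obtain
$$|\hat\beta(K)-\beta(K)|\le\frac\gamma6+\frac{W}{2\pi}(1+\Lambda)\,8p\psi\xi\le\frac\gamma3.\tag{13}$$

If $K\in\Omega\cap S(a)$, then Lemma 3, (12), and (13) show that $K\in\hat S$. If $K\in\hat S$, then $K\in\mathcal R$ by (12), and $\beta(K)\le5\gamma/6$ by (13). Lemma 4 then gives $K\in S$.

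Finally, let $K\in\hat S$, and take $Z$ and $z$ as in (7). By (7) and (12), the inverses of $H_{K+zZ}$ and $\hat H_{K+zZ}$ have norm at most $8\psi$. Thus $z\mapsto(\hat f-F)(K+zZ)$ is holomorphic on $|z|<\rho$, and its modulus is at most
$$\tfrac12\,q\,(8\psi)^2\,\xi\le\varepsilon\rho/3 .$$
Since $F=f$ near $K$, evaluation at $z=0$ and Cauchy's estimate give (11). $\square$

### B. Convergence properties

Algorithm 2 selects a starting gain from a finite set $\mathcal N\subset\Omega$ containing $K_0$. It then runs the projected iteration of [1] with the gradient $\nabla\hat f$. The choice $\mathcal N=\{K_0\}$ involves no search.

---

**Algorithm 2: Policy Gradient Projection from Spectra**

1. Run Algorithm 1.
2. Choose $K^0$ minimizing $\hat f$ over $\mathcal N\cap\hat S$.
3. For $k=0,\dots,T-1$, set $K^{k+1}=\operatorname{proj}(K^k-\alpha\nabla\hat f(K^k))$. Return $K^k$ as soon as $\|K^{k+1}-K^k\|_F\le2\alpha\varepsilon/3$.

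If a step is undefined or the loop ends without returning, return $K_0$.

---

Let $L>0$ bound $\|\nabla^2f\|$ on $S(f(K_0)+1)$. Theorem 1 allows $L=L_0/\rho$. We can now state the main result.

**Theorem 3.** Suppose that Assumption 1 holds. Let $\varepsilon,\delta\in(0,1)$, $0<\alpha\le1/(2L)$, and $T=\lceil9a/(\alpha\varepsilon^2)\rceil$. Algorithm 2 uses
$$JNN_b\le\operatorname{poly}(M,p,d,1/r)\,\frac{\log(2/\delta)}{\varepsilon^2}$$
rollouts, where the polynomial is universal. Each rollout has mean length $2M$ and uses a gain in $\Omega\cap S$ within distance $r_0$ of $K_0$. With probability at least $1-\delta$, the following statements hold.

1. The algorithm returns an iterate $K^{T'}$ with $T'<T$. The gains $K^0,\dots,K^{T'}$ lie in $\Omega\cap S$, and their costs decrease strictly.
2. $K^{T'}$ is $\varepsilon$-stationary.
3. If $\mathcal N$ is an $h$-net of $\{K\in\Omega\mid\|K-K_0\|_F\le\kappa\}$ with $h=\varepsilon/(3L_0)$, then also
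$$f(K^{T'})\le f^\star+\varepsilon .$$

*Proof.* The quantities $\kappa,\psi,\Lambda,q,1/\rho,1/\gamma$, and $W$ are bounded by universal polynomials in $(M,p,d,1/r)$. Hence so is $\varepsilon/\zeta$, and (9) gives the rollout count. The statements about the applied gains follow from their construction and Lemma 2. For the rest of the proof, assume (10), which has probability at least $1-\delta$.

By Theorem 2, $K_0\in\mathcal N\cap\hat S$. So $K^0$ is defined and stabilizing, and
$$f(K^0)\le f(K')+2\varepsilon/3\qquad\text{for all }K'\in\mathcal N\cap S(a).\tag{14}$$
In particular, $f(K^0)\le f(K_0)+1\le a$.

The descent argument follows that of [1]. Suppose that $K=K^k\in\Omega\cap S(f(K_0)+1)$, and put $v=K^{k+1}-K$. If the stopping test holds, then (11) and the nonexpansiveness of the projection give
$$\|G_\alpha(K)\|_F\le\|v\|_F/\alpha+\varepsilon/3\le\varepsilon .$$

Otherwise $\|v\|_F>2\alpha\varepsilon/3$. The variational inequality of the projection gives $\langle\nabla\hat f(K),v\rangle\le-\|v\|_F^2/\alpha$. Hence (11) yields
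$$\langle\nabla f(K),v\rangle\le-\|v\|_F^2/(2\alpha)<0.$$
Let $t^*$ be the largest $t\in[0,1]$ such that the segment $[K,K+tv]$ lies in $S(f(K))$. It exists by Theorem 1 and is positive by the last inequality. Taylor's formula on this segment gives
$$f(K+t^*v)-f(K)\le\Big(-\frac{t^*}{2\alpha}+\frac{L(t^*)^2}{2}\Big)\|v\|_F^2\le-\frac{t^*}{4\alpha}\|v\|_F^2<0 .$$
Since $S$ is open and $f$ is continuous on it, maximality forces $t^*=1$. Therefore $K^{k+1}\in\Omega\cap S$ and
$$f(K^{k+1})<f(K^k)-\alpha\varepsilon^2/9.$$
As $f\ge0$ and $f(K^0)\le a$, this cannot occur $T$ times. Statements 1 and 2 follow.

For statement 3, let $K^\star$ be a global minimizer. Lemma 3 gives $\|K^\star-K_0\|_F\le\kappa$, so some $K'\in\mathcal N$ is within distance $h<\rho$ of $K^\star$. By Theorem 1, $K'\in S$ and $f(K')\le f^\star+\varepsilon/3\le a$. Then (14) gives $f(K^{T'})\le f(K^0)\le f^\star+\varepsilon$. $\square$

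With $\mathcal N=\{K_0\}$, Theorem 3 gives the stability, descent, and stationarity conclusions of [1, Theorem 3] with $\varepsilon^{-2}$ rollouts in place of $\varepsilon^{-6}$. For statement 3, a maximal $h$-separated set containing $K_0$ is a suitable net, and it has at most $(1+2\kappa/h)^d$ points. The search is thus of polynomial size for fixed $d$ and uses no further rollouts. We do not claim efficiency when $d$ grows; related design problems are NP-hard even for known systems [17].

### C. Lower bound

**Theorem 4.** Let $0<\varepsilon\le1/40$ and $0<\delta<1/4$. Consider the instances with $n=m=p=2$, a one-dimensional subspace $\Omega$, and $M=10$. Suppose that an algorithm uses at most $N_{\rm tot}$ rollouts and, on each such instance, returns an $\varepsilon$-stationary gain with probability at least $1-\delta$. Then
$$N_{\rm tot}\ge\frac{\log(1/(4\delta))}{20\varepsilon^2}.$$
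The same bound holds with "$\varepsilon$-optimal" in place of "$\varepsilon$-stationary". Both bounds remain true if the algorithm knows $(A,B,C)$, observes the state, and applies arbitrary inputs.

*Proof.* See Appendix C. $\square$

Thus the dependence on $(\varepsilon,\delta)$ in Theorem 3 cannot be improved. The hard instances have $C=I$, so a subspace constraint alone rules out a $1/\varepsilon$ rate for the cost gap of the kind obtained in [4].

## V. Examples

The two examples below are computed in closed form.

*A minimum in another component.* Let $B=C=Q=R=\Sigma=I_2$ and
$$A=\begin{pmatrix}-1&0\\-3&-1\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\Omega=\{k\Gamma\mid k\in\mathbb R\}.$$
The gain $k\Gamma$ is stabilizing exactly when $k^2-3k+1>0$. The Lyapunov equation then gives
$$f(k\Gamma)=(1+k^2)\Big(1+\frac{9}{4(k^2-3k+1)}\Big).$$
The component of $K_0=4\Gamma$ is $\{k>(3+\sqrt5)/2\}$, on which $f>7$. On the success event of [1, Theorem 3], the segments between consecutive iterates are stabilizing, so that method stays in this component. Theorem 3 returns a gain of cost at most $f(0)+\varepsilon=13/4+\varepsilon$, using only three probes near $4\Gamma$.

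*The need for the stability test.* Let $A=B=C=Q=R=\Sigma=1$ and $\Omega=\mathbb R$. Then $S=(1,\infty)$ and $F(k)=(1+k^2)/(2|k-1|)$. The optimal cost is $1+\sqrt2$, whereas the nonstabilizing gain $0$ has $F(0)=1/2$. Minimizing the spectral cost without the test would therefore give an unstable closed loop.

## VI. Conclusion

For structured output feedback LQR, the output spectra at finitely many nearby feasible gains determine both the cost and the stabilizing set. This gives a gain that is $\varepsilon$-stationary and globally $\varepsilon$-optimal from $O(\varepsilon^{-2}\log(1/\delta))$ rollouts, and the rate is optimal for each guarantee.

The polynomial in Theorem 3 has high degree, and we have not optimized it. The sharp dependence on $M$, $p$, $d$, and $r$ remains open. Sampled and noisy outputs are another natural direction.

## Appendix

### A. Proof of Lemma 3

Let $K\in S(a)$ and $x=\|K-K_0\|_F$. Lemma 1 and (2) give $\Psi_K\succeq M^{-1}D_K^{-1}(D_K^{-1})^*$. By (4),
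$$\sqrt{1+\omega^2}\,\|D_K(i\omega)\|\le1+|\omega|+3M^2x .$$
Keeping only the input cost, we obtain
$$a\ge\frac{\|K\|_F^2}{2\pi M^2}\int_{\mathbb R}\frac{d\omega}{(1+|\omega|+3M^2x)^2}=\frac{\|K\|_F^2}{\pi M^2(1+3M^2x)} .$$
If $x\ge2M$, then $\|K\|_F\ge x/2$ and $1+3M^2x\le4M^2x$, so $x\le16\pi M^4a=\kappa$. If $x<2M$, the bound $x\le\kappa$ is immediate.

Fix $\omega_0$ and put $\theta=\sigma_{\min}(D_K(i\omega_0))>0$. Suppose that $\theta<1/2$. Then $\|P(i\omega_0)\Delta\|>1/2$, so $\sqrt{1+\omega_0^2}<6M^2\kappa$. On the interval $|\omega-\omega_0|\le\theta/(M^3\kappa)$, we have $\sqrt{1+\omega^2}\le7M^2\kappa$, and (4) gives $\sigma_{\min}(D_K(i\omega))\le2\theta$. Keeping only the output cost on this interval yields
$$a\ge\frac1{2\pi}\cdot\frac{2\theta}{M^3\kappa}\cdot\frac1{4M^2\theta^2}\cdot\frac1{49M^4\kappa^2}=\frac1{196\pi M^9\kappa^3\theta}.$$
Hence $1/\theta\le13M^5\kappa^4$, which also holds if $\theta\ge1/2$. By (4),
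$$\|\Psi_K\|_\infty\le9M^4(13M^5\kappa^4)^2=\psi.$$

For the last claim, let $\|K-K_0\|_F\le2\kappa$. The vector $(b_1,\dots,b_d)$ has norm at most $2\kappa/r$, and $b_0=1-\sum_{k\ge1}b_k$. Thus $\bar b=\sum_{k=0}^d|b_k|$ satisfies $1\le\bar b\le5\sqrt d\,\kappa/r$. Consequently,
$$\sum_j|\ell_j(K)|\le2\bar b^2+\bar b\le3\bar b^2\le\Lambda.\qquad\square$$

### B. Proof of Lemma 5

Fix a probe $V$ and put $\Delta=V-K_0$, so that $M\|\Delta\|\le\eta$. Its output satisfies
$$y(t)=y_0(t)-\int_0^tg(t-s)\Delta y(s)\,ds.$$
By (1) and Minkowski's inequality,
$$\|y(t)\|_{L^4}\le Me^{-2\eta t}+\eta\int_0^te^{-2\eta(t-s)}\|y(s)\|_{L^4}\,ds .$$
Grönwall's inequality gives $\|y(t)\|_{L^4}\le Me^{-\eta t}$. Differentiating the integral equation then gives
$$\|\dot y(t)\|_{L^4}\le Me^{-2\eta t}+\tfrac12e^{-\eta t}+M(e^{-\eta t}-e^{-2\eta t})=(M+\tfrac12)e^{-\eta t}.$$

Let $\mathsf m$ be Lebesgue measure on $[0,\infty)$ plus a unit mass at $0$. Put $v(0)=y(0)$ and $v(t)=y(t)+\dot y(t)$ for $t>0$. Then $\|v(0)\|_{L^4}\le M$ and $\|v(t)\|_{L^4}\le3Me^{-\eta t}$. Integration by parts gives
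$$z_t(\omega)=\int_{[0,t]}e^{-i\omega s}v(s)\,\mathsf m(ds).$$
As $t\to\infty$, this tends to $(1+i\omega)C(i\omega I-A_V)^{-1}x(0)$. Therefore
$$\Psi_V(\omega)=\iint e^{-i\omega(s-t)}E[v(s)v(t)^\top]\,\mathsf m(ds)\mathsf m(dt).$$
Substituting the expression for $z_t$ into the definition of $Y$ gives
$$Y(\omega)=\iint e^{-i\omega(s-t)}\chi(s,t)\,v(s)v(t)^\top\,\mathsf m(ds)\mathsf m(dt),$$
where $\chi(s,t)=e^{\eta\max(s,t)}\mathbf 1\{\tau\ge\max(s,t)\}$. The weight $\chi$ is independent of $v$, and it satisfies $E\chi=1$ and $E\chi^2\le e^{\eta(s+t)}$.

Let $\bar Y$ be a batch mean. For fixed $(s,t)$, the average of $N$ independent copies of $\chi(s,t)v(s)v(t)^\top$ has mean $E[v(s)v(t)^\top]$. Its expected Frobenius distance from this mean is at most
$$N^{-1/2}e^{\eta(s+t)/2}\|v(s)\|_{L^4}\|v(t)\|_{L^4}.$$
Since $|e^{-i\omega(s-t)}|=1$, integration gives a bound uniform in frequency:
$$E\|\bar Y-\Psi_V\|_\infty\le\frac1{\sqrt N}\Big(\int e^{\eta s/2}\|v(s)\|_{L^4}\,\mathsf m(ds)\Big)^2\le\frac{(M+12M^2)^2}{\sqrt N}\le\frac{169M^4}{\sqrt N}\le\frac\zeta{12}.$$

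Call a batch mean *good* if it is within $\zeta/3$ of $\Psi_V$. By Markov's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good, except with probability at most $e^{-N_b/8}\le\delta/J$.

On this event, the ball of radius $2\zeta/3$ around any good mean contains a majority. The selected ball therefore has radius at most $2\zeta/3$. It also contains a good mean, so its center is within $\zeta$ of $\Psi_V$. A union bound over the probes proves (10). $\square$

### C. Proof of Theorem 4

Take $A=\operatorname{diag}(-2,-1/2)$, $B=C=Q=I_2$, and $R=cI_2$ with $c\in\{1,1/10\}$. Let $\Omega=\{k\Gamma\mid k\in\mathbb R\}$ as in Section V, and let $K_0=0$. For $\theta=\pm3\varepsilon$, let $\mathcal D_\theta$ give mass $(1+\theta x_1x_2)/4$ to each $x\in\{-1,1\}^2$. Then $\Sigma$ has unit diagonal and off-diagonal entries $\theta$. Conditions (1) and (2) hold with $M=10$, where we use (3) for the spectrum.

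The matrix $A-k\Gamma$ has trace $-5/2$ and determinant $1+k^2$, so every gain in $\Omega$ is stabilizing. The solution of $A_K^\top X+XA_K+Q_K=0$ is
$$X=\frac{1+ck^2}{20(1+k^2)}\begin{pmatrix}5+8k^2&6k\\6k&20+8k^2\end{pmatrix}.$$
Hence the cost is
$$f_\theta(k)=\operatorname{tr}(X\Sigma)=\frac{(1+ck^2)(25+12\theta k+16k^2)}{20(1+k^2)},\qquad f_{-\theta}(k)=f_\theta(-k).$$
Let $\theta=3\varepsilon$. For each criterion, we choose $c$ so that no $k\ge0$ is a correct answer.

For stationarity, take $c=1$. Since $\Omega$ is a subspace and $\|\Gamma\|_F=\sqrt2$, every $\alpha>0$ and $k\ge0$ satisfy
$$\|G_\alpha(k\Gamma)\|_F=\frac{3\theta+8k}{5\sqrt2}>\varepsilon .$$

For optimality, take $c=1/10$. If $0\le k\le1/2$, then $f_\theta(k)\ge29/25$, while $f_\theta(-1)\le451/400$. The gap is at least $13/400>\varepsilon$. If $k\ge1/2$, then $k+k^3/10\ge\frac25(1+k^2)$, because the difference is increasing and is positive at $1/2$. Therefore
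$$f_\theta(k)-f_\theta(-k)=\frac{6\theta}5\cdot\frac{k+k^3/10}{1+k^2}\ge\frac{12\theta}{25}>\varepsilon .$$

By symmetry, no $k\le0$ is correct under $\mathcal D_{-\theta}$. The sign of the returned gain thus distinguishes $\mathcal D_\theta$ from $\mathcal D_{-\theta}$ with both error probabilities at most $\delta$. The two instances share $(A,B,C,Q,R)$, so the output is the same function of the $N_{\rm tot}$ initial states and the algorithm's own randomness. Each initial state contributes the divergence
$$\mathrm{KL}(\mathcal D_\theta\|\mathcal D_{-\theta})=\theta\log\frac{1+\theta}{1-\theta}\le\frac{2\theta^2}{1-\theta}\le20\varepsilon^2 .$$
The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $\mathcal E$. It gives $2\delta\ge\frac12e^{-20\varepsilon^2N_{\rm tot}}$, which is the claim. $\square$
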